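# Invariant Forms: A Short Proof of the Contextual-Memory Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine recurrences that choose their transition from the current token can be trained in parallel, but their memory is limited. Santoni (2026) proved that one such layer, if it is non-expanding and has finitely many reachable states, cannot remember its first input symbol, although one additional routed layer makes this possible. We give a shorter proof of this theorem and of the general obstruction behind it. Among the quadratic forms that separate the states the layer must keep apart, we take the one of least Frobenius norm. Uniqueness makes this form invariant under the transitions, and the pigeonhole principle then produces two states that it fails to separate. The same form shows, with no finiteness assumption, that a Lipschitz readout cannot keep a positive margin. We also shorten the companion construction for finite automata.

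## 1 Introduction

Some sequence tasks require a model to store a symbol once and ignore its later occurrences. The simplest is to report the first symbol of a binary string. The contextual-memory theorem of Santoni (2026) says that a single non-expanding, token-indexed affine layer with finitely many reachable states fails at this task. The theorem motivates the Yggdrasil architecture, in which a layer also consults the layer below when it selects a transition.

The original impossibility proof works in the semigroup of maps on the reachable states. It takes three idempotent powers, the third built from the first two, and assembles two composite maps with two common fixed points. A lemma on the fixed vectors of a contraction then gives two orthogonality relations, whose sum forces the points to coincide.

We replace these steps with one extremal choice. If every transition preserved distances, repeating any symbol would bring a finite-state layer back to its starting point, and the first symbol would be lost. So we look for a way of measuring distance that every transition preserves and that still separates the relevant states. The smallest separating quadratic form does both, because applying a non-expanding transition to it gives another separating form that is no larger.

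**Contributions.**

1. **A short proof.** We prove the contextual-memory theorem and its general form under the original hypotheses (Theorems 1 and 2). The impossibility argument uses only the pigeonhole principle and the fact that a nonempty closed convex set has a unique point nearest the origin. Appendices A.1–A.3 contain the whole proof.
2. **Infinitely many states.** The same quadratic form rules out a positive margin even when the reachable set is infinite or unbounded (Theorem 3).
3. **Finite automata.** Independently of the above, we give a short proof of Santoni's simulation of finite automata, using one routed layer fewer (Theorem 4).

## 2 Background and related work

**State tracking.** A task assigns labels to input words. A model *tracks* the task if it outputs the correct label on every labelled word. When the output is a vector of logits, the correct one must be strictly largest, and the model has *margin* $\mu$ if it always leads by at least $\mu$. Many known limits of linear recurrences concern running products in groups (Merrill et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026). Rochau (2026) treats group tasks under a uniform margin, and Chung et al. (2026) study error correction in affine trackers. The only earlier proof of Theorems 1 and 2 that we know is Santoni's.

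**Semigroups of contractions.** The closest earlier argument concerns quantum finite automata. Ambainis et al. (2001, Theorem 2.1 and Lemma 2.3) exclude a similar branching pattern by splitting the space into an isometric part and a transient part, and then using recurrence on the isometric part. Splittings of this kind also appear in de Leeuw and Glicksberg (1961). Our quadratic form serves the purpose of the isometric part, but requires neither the splitting nor any analysis of transients.

**Extremal and counting arguments.** Obtaining a fixed point as the least-norm element of an invariant convex set is a classical device from mean ergodic theory (Birkhoff, 1939; Alaoglu and Birkhoff, 1940). Our step is to apply it to the set of separating quadratic forms, where it becomes a maximum-margin problem of the type studied by Boser et al. (1992). The count in Theorem 3 follows the standard reason that polynomial growth excludes uniformly discrete free subsemigroups (Jenkins, 1973; Rosenblatt, 1974).

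**Cascades.** Every finite automaton decomposes into permutation–reset automata (Krohn and Rhodes, 1965). Grazzi et al. (2025) and Santoni (2026) simulate such cascades with stacked recurrences. We keep Santoni's registers for current and previous states and simplify the routing. We also include the classical induction that produces a cascade (see Zimmermann, 2020, Theorem 6.1).

## 3 Model

### 3.1 Token layer

A *token layer* reads tokens from an alphabet of size $V$ and updates a state in $\mathbb R^n$ by
$$h_t=A_{x_t}h_{t-1}+c_{x_t},\qquad h_0=0.$$
It is *non-expanding* if $\|A_x\|_2\le1$ for every token $x$. The impossibility results place no other condition on the matrices $A_x$ or the vectors $c_x$.

### 3.2 Routed layers

The constructions use the following part of Yggdrasil, with its remaining parameters set to zero. Layer $0$ is a token layer, with one *expert* per token. Each *routed layer* $l\ge1$ has $2^D$ experts.

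**Routing.** The experts of layer $l$ are the leaves of a binary tree of depth $D$. Each internal node holds an affine function of $[e(x_t);\nu(h^{(l-1)}_t)]$ and branches right exactly when its value is positive. Here $e$ is a freely chosen token embedding and $\nu$ is RMS normalisation. We use only that $\nu(h)$ is a positive multiple of $h$.

**Transitions.** Every layer starts at zero, and the selected expert $r$ applies $h\mapsto A_rh+c_r$. The vector $c_r$ is arbitrary, and
$$A_r=\operatorname{diag}(\delta_r)\,(\Theta_{r,1}\oplus\cdots\oplus\Theta_{r,n/b}),\qquad \delta_r\in[-1,1]^n,\quad \Theta_{r,g}\in\mathrm{SO}(b).$$
The entries of $\delta_r$ are the *decays* and $b$ is the *block size*. Santoni writes the rotations as exponentials of skew-symmetric matrices, which give all of $\mathrm{SO}(b)$.

**Outputs.** The logits are the sum over layers of $Q^{(l)}P_rh^{(l)}_t$. The matrix $P_r\in\mathbb R^{R\times n}$ belongs to the selected expert, and $Q^{(l)}$ is shared within the layer.

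## 4 State tracking and invariant forms

We first treat contextual writes, then margins, and then finite automata. The proofs are in Appendix A.

### 4.1 Contextual writes

On a binary input, the *first-symbol* task has label $x_1$. *Even pairs* has label $1$ if $x_t\ne x_1$ and $0$ otherwise.

**Theorem 1 (Contextual memory; Santoni, 2026).**

*(a) No non-expanding token layer with finitely many reachable states tracks the first-symbol task, whatever function of $(h_t,x_t)$ it uses as its readout.*

*(b) For every $b\ge2$, each of the two tasks is tracked by a token layer followed by one routed layer of depth $D=2$.*

Part (a) is one case of a general obstruction. For words $\gamma,\alpha,\chi$, put
$$\mathcal U=\gamma\alpha\{\alpha,\chi\}^*,\qquad \mathcal U'=\gamma\chi\{\alpha,\chi\}^*.$$
We call $(\gamma,\alpha,\chi)$ a *fork* of a task if, for every $u\in\mathcal U$ and $u'\in\mathcal U'$, there is a nonempty word $w$ such that $uw$ and $u'w$ have different labels.

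**Theorem 2 (General obstruction; Santoni, 2026).** *No non-expanding token layer with finitely many reachable states tracks a task that has a fork, whatever function of $(h_t,x_t)$ it uses as its readout.*

To obtain Theorem 1(a), let $\gamma$ be empty, let $\alpha$ and $\chi$ be the two symbols, and let $w$ be either symbol.

The proof considers all differences $d$ between a state reached by $\mathcal U$ and a state reached by $\mathcal U'$. It chooses a positive semidefinite matrix $S$ to
$$\text{minimise }\|S\|_F\quad\text{subject to}\quad d^{\top}Sd\ge1\ \text{ for all such }d.$$
Reading $\alpha$ or $\chi$ preserves distances measured by $S$. In this measure, some power of $\alpha$ and some power of $\chi$ both return to the state after $\gamma$, which violates one of the constraints.

### 4.2 Margins without finiteness

The choice of $S$ needs only that the differences stay away from zero. It therefore applies to infinite reachable sets as well.

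**Theorem 3 (Vanishing margin).** *Let $h(u)$ be the state of a non-expanding token layer after the word $u$. For all words $\gamma,\alpha,\chi$,*
$$\inf_{u\in\mathcal U,\;u'\in\mathcal U'}\|h(u)-h(u')\|=0.$$
*Hence, if its logits are functions of $(h_t,x_t)$ that are Lipschitz in $h_t$, the layer cannot track a task that has a fork with any margin $\mu>0$.*

One example shows why the hypotheses are needed. For tokens $x=\pm1$ and constants $\lambda,\eta>0$, consider the update
$$(\kappa,\xi)\leftarrow\big(1,\ \lambda\xi+\lambda\eta x(1-\kappa)\big).$$
Its transition has norm $\lambda\sqrt{1+\eta^2}$, and $\xi_t=\eta\lambda^tx_1$ for $t\ge1$, so the sign of $\xi_t$ gives the first symbol. With $\lambda=1$ there are three reachable states and the norm is as close to $1$ as we like. With $\lambda=\tfrac12$ and $\eta=1$ the layer is non-expanding, but it has infinitely many states and its lead tends to zero.

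### 4.3 Finite automata

A *permutation–reset cascade* consists of finite automata, called components, arranged in levels. At each step, a component either permutes its states or sends them all to one state. The map it applies is determined by the token and by the states of the lower levels before that step. The cascade *represents* an automaton if the state of that automaton, and hence its label, is a function of the current component states.

**Theorem 4 (Finite automata).** *Every finite automaton is represented by a permutation–reset cascade. Suppose such a cascade has $\ell$ levels and $J$ components, of sizes $m_i\le m$. Then a token layer and $\ell$ routed layers track the automaton whenever $2m$ divides $b$, $n\ge2Jm+2$, $R\ge2$ and $2^D\ge V\prod_im_i$.*

Adding an idle layer recovers Santoni's statement with $\ell+1$ routed layers, including its resource bounds. The proof is short because each layer records which expert it used. The next router then recovers everything it needs by binary search on a single linear functional.

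## 5 Conclusion

A non-expanding layer that keeps the two branches of a fork uniformly apart also keeps them apart in a quadratic form that is exactly preserved along the fork. With finitely many states, the pigeonhole principle rules this out and gives the contextual-memory obstruction. With infinitely many states, a count of rigid motions rules it out too.

**Limitations.** The impossibility results concern one layer in exact arithmetic, and they rely on the Euclidean norm. Theorem 3 gives no rate at which the margin decays. The routers of Theorem 4 use generic real weights, whose precision we do not bound.

## A Proofs

**Conventions.** A word $w$ acts on the token layer by an affine map $F_w$ with linear part $A_w$, and $h(w)=F_w(0)$. If the layer is non-expanding, then $\|A_w\|_2\le1$. For all words $u,u',w$,
$$h(uw)-h(u'w)=A_w\big(h(u)-h(u')\big).\tag{1}$$
Given $\gamma,\alpha,\chi$, let
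$$\Delta=\{h(u)-h(u'):u\in\mathcal U,\ u'\in\mathcal U'\}.$$
By (1), both $A_\alpha$ and $A_\chi$ map $\Delta$ into itself. In the constructions, all unused coordinates and readouts are zero.

### A.1 The invariant form

**Lemma 5 (Invariant form).** *Suppose the layer is non-expanding and $\|d\|\ge\rho>0$ for all $d\in\Delta$. Then some positive semidefinite matrix $S$ satisfies $d^{\top}Sd\ge1$ for all $d\in\Delta$, and $A^{\top}SA=S$ for $A\in\{A_\alpha,A_\chi\}$.*

*Proof.* The positive semidefinite matrices $S$ with $d^{\top}Sd\ge1$ on $\Delta$ form a closed convex set, which contains $\rho^{-2}I$. Let $S$ be its unique element of least Frobenius norm. The matrix $A^{\top}SA$ lies in the same set because $A\Delta\subseteq\Delta$, and
$$\|A^{\top}SA\|_F\le\|A\|_2^2\,\|S\|_F\le\|S\|_F.$$
By uniqueness, $A^{\top}SA=S$. ∎

### A.2 The obstruction

*Proof of Theorems 2 and 1(a).* Suppose the layer tracks a task with fork $(\gamma,\alpha,\chi)$. Then $0\notin\Delta$, since $h(u)=h(u')$ would give $uw$ and $u'w$ the same output for every nonempty $w$. As $\Delta$ is finite, Lemma 5 provides $S$.

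By the pigeonhole principle, $h(\gamma\alpha^{j+i})=h(\gamma\alpha^i)$ for some $i,j\ge1$. By (1), the vector $v=h(\gamma\alpha^j)-h(\gamma)$ satisfies $A_\alpha^iv=0$, so
$$Sv=(A_\alpha^i)^{\top}SA_\alpha^iv=0.$$
Thus $Sh(\gamma\alpha^j)=Sh(\gamma)$, and in the same way $Sh(\gamma\chi^k)=Sh(\gamma)$ for some $k\ge1$. Then $d=h(\gamma\alpha^j)-h(\gamma\chi^k)$ lies in $\Delta$ and has $Sd=0$, contradicting $d^{\top}Sd\ge1$. ∎

### A.3 First symbol and even pairs

This construction is Santoni's, with a simpler test at the root.

*Proof of Theorem 1(b).* Write the tokens as $\pm1$ and set $e(x)=x$. On every token, the token layer applies $(\kappa,\zeta)\leftarrow(1,\kappa)$ to two coordinates of one block. The linear part is a quarter turn followed by the decays $(0,1)$, so it is an allowed transition. We have $\zeta_1=0$ and $\zeta_t=1$ for $t\ge2$.

The root tests whether the normalised $\zeta_t$ is positive, and both children test whether $e(x_t)$ is positive. The selected expert therefore determines $x_t$ and whether $t=1$. All four experts have the identity as their transition, and the two first-step experts add $x_t$ to a coordinate $\xi$. Hence $\xi_t=x_1$ for all $t\ge1$.

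For the first-symbol task, give the label $+1$ the logit $\xi_t$. For even pairs, give the label $1$ the logit $-x_t\xi_t$, placing the factor $-x_t$ in $P_r$. In both cases the other label has logit $0$, and the margin is $1$. ∎

### A.4 Vanishing margin

*Proof of Theorem 3.* Suppose the infimum is positive, and take $S$ from Lemma 5. We treat $\alpha$ and $\chi$ as two formal letters.

*Step 1 (rigid motions).* Write $S=E^{\top}E$ with $E\in\mathbb R^{s\times n}$ of rank $s$. The map $\pi(h)=E(h-h(\gamma))$ is onto $\mathbb R^s$. For $y\in\{\alpha,\chi\}^*$, invariance of $S$ gives
$$\|\pi(F_yh)-\pi(F_yh')\|=\|\pi(h)-\pi(h')\|.$$
So $\pi\circ F_y=G_y\circ\pi$ for a well-defined rigid motion $G_y(z)=O_yz+\tau_y$ with $O_y$ orthogonal. Since $G_y(0)=\pi(h(\gamma y))$, the constraints on $S$ say that
$$\|G_{\alpha v}(0)-G_{\chi v'}(0)\|\ge1\qquad\text{for all }v,v'\in\{\alpha,\chi\}^*.\tag{2}$$

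*Step 2 (counting).* Put $c=\max(\|\tau_\alpha\|,\|\tau_\chi\|)$. If $y$ has at most $N$ letters, then $\|\tau_y\|\le cN$, and the entries of $O_y$ lie in $[-1,1]$. Round all $s^2+s$ entries of $(O_y,\tau_y)$ down to multiples of $N^{-2}$. The number of possible results is bounded by a polynomial in $N$, while there are $2^N$ words with $N$ letters. For large $N$, two distinct such words therefore give the same result.

Write these words as $y\alpha v$ and $y\chi v'$, where $y$ is their longest common prefix. The point $z=G_y^{-1}(0)$ has norm $\|\tau_y\|\le cN$. Evaluating both motions there gives
$$\|G_{\alpha v}(0)-G_{\chi v'}(0)\|=\|G_{y\alpha v}(z)-G_{y\chi v'}(z)\|\le\frac{scN+\sqrt s}{N^2}.$$
For large $N$ this contradicts (2), so the infimum is zero.

*Step 3 (margins).* Suppose the layer tracks a task with fork $(\gamma,\alpha,\chi)$ with margin $\mu>0$, and every logit is $K$-Lipschitz in the state. Given $u\in\mathcal U$ and $u'\in\mathcal U'$, choose $w$ from the definition of a fork. The logit of the label of $uw$ minus that of the label of $u'w$ is at least $\mu$ after $uw$ and at most $-\mu$ after $u'w$. Both words end in the same token, so by (1),
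$$2\mu\le2K\|h(uw)-h(u'w)\|\le2K\|h(u)-h(u')\|.$$
Taking the infimum gives $\mu\le0$, a contradiction. ∎

### A.5 Finite automata

*Proof of Theorem 4.*

*Existence of a cascade.* We induct on the size of the state set $\mathcal Q$, over all finite alphabets. One state needs no levels. Otherwise, the first level maintains a state $\bar q_t$ different from the true state $q_t$, starting from any $\bar q_0\ne q_0$. If the token permutes $\mathcal Q$, apply that permutation to $\bar q$. If not, reset $\bar q$ to a fixed state outside the token's image. In both cases the token maps $\mathcal Q\setminus\{\bar q_{t-1}\}$ into $\mathcal Q\setminus\{\bar q_t\}$. For a fixed order on $\mathcal Q$, the position of $q_t$ in $\mathcal Q\setminus\{\bar q_t\}$ thus follows an automaton with $|\mathcal Q|-1$ states and input $(x_t,\bar q_{t-1})$. Induction supplies the remaining levels, and this position together with $\bar q_t$ determines $q_t$.

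*Contexts.* Now take any representing cascade. Let $z^l_t$ consist of $x_t$ and the states of levels $1,\dots,l$ before step $t$. We show by induction on $l\le\ell$ that layer $l$ can select a separate expert for each value of $z^l_t$ that occurs. The token layer does this for $l=0$. Assume it for some $l<\ell$.

*Experts.* For each component of level $l+1$, layer $l$ holds two registers $(v,\bar v)$ in $2m$ coordinates of one block. The register $v$ is the one-hot code of the component's state. It is stored with its initial value subtracted, which changes only the additive inputs. The context $z^l_t$ determines whether the component applies a permutation $\Pi$ or resets to a state $q$, and the expert accordingly applies
$$(v,\bar v)\leftarrow(\Pi v,0)\qquad\text{or}\qquad(v,\bar v)\leftarrow(\mathbf e_q,v).$$
It overwrites two further coordinates with $1$ and with an integer code of $z^l_t$.

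Each block of the linear part is a permutation matrix with some rows set to zero. This is an allowed transition: negating one row of the permutation matrix if necessary gives a rotation, and decays in $\{0,\pm1\}$ restore the sign and delete the unwanted rows.

*Routing.* The new state $h^{(l)}_t$ is a function of $z^{l+1}_t$. It also determines $z^{l+1}_t$, because the integer code identifies $z^l_t$ and the updates used, and each old $v$ is then $\Pi^{-1}v$ or $\bar v$. Normalisation loses no information, since one coordinate of the state equals $1$. The values of $\nu(h^{(l)}_t)$ therefore correspond one-to-one to those of $z^{l+1}_t$, and there are at most $V\prod_im_i\le2^D$ of them. A vector $\theta$ outside finitely many hyperplanes makes $\theta^{\top}\nu(h^{(l)}_t)$ distinct on these values. Binary search on this number is a router of depth $D$ for layer $l+1$, which completes the induction.

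*Output.* The context $z^\ell_t$ determines the label $y\in\{0,\dots,C-1\}$ at step $t$. Let $\vartheta_y$ be the planar unit vector at angle $2\pi y/C$. The selected expert of layer $\ell$ overwrites two coordinates with $\vartheta_y$, and $P_r$ extracts them. Take row $y'$ of $Q^{(\ell)}$ to be $\vartheta_{y'}^{\top}$, padded with zeros. The logit of $y'$ is then $\cos(2\pi(y'-y)/C)$, which is largest exactly at $y'=y$. ∎
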